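# Bandit Convex Optimization: The Price of Staying Feasible

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Levy showed that, for strongly convex and smooth losses, confining a bandit player to a convex set does not spoil the $\sqrt T$ regret rate. We show that it can nevertheless cost a power of the dimension $n$, and we compute the cost on a random polytope with $n^7$ vertices on the unit sphere. For bounded, $\frac14$-strongly convex and $\frac12$-smooth losses, an oblivious adversary and $n^{3/2}\le T\le n^4$, the minimax regret on this polytope is, with high probability, $\tilde\Theta((nT)^{3/5})$. It falls to $\tilde\Theta(n^{1/3}T^{2/3})$ if the player may leave the polytope. We determine the rate for every permitted distance in between.

A gap persists at arbitrarily long horizons when the player competes with $M\ge n^7$ experts. For condition numbers $2\le\kappa\le\sqrt n$ and large $T$, the worst-case regret of a confined player is $\tilde\Theta(n^{3/4}\sqrt{\kappa T\log M})$, while an unconfined player achieves $O(\sqrt{\kappa nT\log M})$.

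## 1 Introduction

In Bandit Convex Optimization (BCO) a player sees one value of each loss function, and learns about the gradient by perturbing her decision. For strongly convex and smooth losses, Agarwal, Dekel and Xiao [1] obtained $\sqrt T$-type regret when the perturbation is unrestricted. Hazan and Levy [10] did so for a player who must remain in a convex set $\mathcal K\subset\mathbb R^n$. Their bound is $\tilde O(n\sqrt{(\nu+\kappa)T})$, where $\kappa$ is the condition number and $\nu=O(n)$ is the parameter of a barrier for $\mathcal K$.

The losses in [10] are defined, and well conditioned, on all of $\mathbb R^n$. We may therefore keep the losses and the comparators fixed, and ask what the player loses only because her *queries* must be feasible. For linear losses, feasible queries already give regret $O(\sqrt{nT\log M})$ against $M$ vertices or $M$ experts [5]. One might hope that the result of [10] can be sharpened until it matches the unconfined player as well.

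We show that this is impossible, already for $\kappa=2$, and we give efficient algorithms that meet our lower bounds.

| Comparator | Player stays in $\mathcal K$ | Player may leave $\mathcal K$ |
|---|---|---|
| Best point of a random polytope, $n^{3/2}\le T\le n^4$ [Thm. 8] | $\tilde\Theta((nT)^{3/5})$ | $\tilde\Theta(n^{1/3}T^{2/3})$ |
| Best of $M\ge n^7$ experts, large $T$ [Thm. 10] | $\tilde\Theta(n^{3/4}\sqrt{\kappa T\log M})$ | $O(\sqrt{\kappa nT\log M})$ |

*Table 1: Our results. The first row has constant curvature and $\kappa=2$; there the bound of [10] reads $\tilde O(n^{3/2}\sqrt T)$. The second row is the worst case over sets and curvatures with a given $\kappa\in[2,\sqrt n]$.*

The lower bounds rest on one observation. Every feasible point is a sparse combination of vertices plus a short remainder. Adding the value function of a suitable Lasso problem to a quadratic loss erases what the sparse part reveals about the minimizer. The loss stays convex and smooth, and only the remainder carries information.

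Section 2 gives the setting. Section 3 describes two sampling schemes and the method that uses them. Section 4 states and proves the main results, and Section 5 lists what remains open.

### 1.1 Prior work

Single-point gradient estimation in BCO goes back to [8]. For strongly convex and smooth losses, Shamir [16] proved an $\Omega(n\sqrt T)$ lower bound. Ito [12] attained $\tilde O(n\sqrt T)$ when the optimum lies well inside $\mathcal K$. Our rate $(nT)^{3/5}$ is below $n\sqrt T$ for $T<n^4$ and meets it at $T=n^4$. Shamir's quadratic instances consist of a known quadratic and an unknown linear term. Our lower bound for the unconfined player is of this type; the bound for the confined player is not.

For general convex losses, Bakhtiari et al. [2] obtain $\tilde O(n^{3/2}\sqrt T)$. Rajaraman and Han [15] prove $\Omega(n^{4/3}\sqrt T)$, and extend their lower bounds to unconstrained play. He and Zhang [11] show how the shape of $\mathcal K$ affects high-confidence regret. These works do not restrict the condition number. We know of no published separation between confined and unconfined players for well-conditioned losses.

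Several of our ingredients are borrowed. Averaging sampled vertices is Maurey's empirical method [14]. Least-squares estimates and optimistic bonuses for exponential weights come from linear bandits [6, 3, 5]. Least squares can amplify a uniform error by $\sqrt n$, and nearly orthogonal actions can be made to look exactly orthogonal. Both facts are known from misspecified linear bandits [7, 13], which are the closest precedent for our construction. Here the disguise has to be convex and smooth, and it has to work on the whole convex hull. Lemma 11 follows the usual analysis of the Lasso [4]. Random polytopes as extremal examples go back to Gluskin [9].

## 2 Setting and Background

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the unit ball, and $\Sigma^+$ is a pseudoinverse. We write $\|y\|_A^2=y^\top Ay$, and $\mathbf 1_S$ for the indicator vector of $S$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log n$ and $\log T$. The dimension $n$ is larger than an absolute constant.

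### 2.1 Bandit Convex Optimization with a Tolerance

**Definition 1.** *For $0<2\sigma\le\beta\le\frac12$, the class $\mathcal F_{\sigma,\beta}$ consists of the $\sigma$-strongly convex, $\beta$-smooth functions $f:\mathbb R^n\to\mathbb R$ with $|f|\le1$ on $\mathbb B$. We put $\kappa=\beta/\sigma$.*

Convexity gives $\|\nabla f(0)\|\le2$. Hence $\|\nabla f(x)\|\le2+\|x\|/2$ and $|f(x)|\le C(1+\|x\|^2)$.

Let $\mathcal K\subseteq\mathbb B$ be a known compact convex set. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F_{\sigma,\beta}$. In round $t$ the player chooses $x_t$ and observes only $f_t(x_t)$.

**Definition 2.** *A player has tolerance $\delta\in[0,\infty]$ if she always plays in $\mathcal K+\delta\mathbb B$. We denote by $R_T^\delta$ the minimax value, over such players, of*
$$\mathbf E\sum_tf_t(x_t)-\min_{w\in\mathcal K}\sum_tf_t(w).$$

The setting of [10] is $\delta=0$.

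In the game with *expert advice*, the adversary also fixes points $z_{t,1},\dots,z_{t,M}\in\mathcal K$, where $M\ge2$. They are shown at the start of round $t$, and the benchmark is $\min_i\sum_tf_t(z_{t,i})$.

### 2.2 Random Polytopes

Put $N=n^7$ and $\tau=\sqrt{(\log n)/n}$. Let $v_1,\dots,v_N$ be independent and uniform on the unit sphere. Let $V$ be the matrix with these columns, and let $\mathcal K_n=\operatorname{conv}\{v_1,\dots,v_N\}$. A set $S'\subset[N]$ of size $k-1$ is *regular* if
$$\Big|\sum_{l\in S'\setminus\{j\}}\langle v_l,v_j\rangle\Big|\le6\tau\sqrt k\qquad\text{for all }j\in[N].$$

**Lemma 3.** *There is an absolute constant $C_0$ such that the following hold with probability $1-o(1)$.*

1. *$|\langle v_i,v_j\rangle|\le6\tau$ for all $i\ne j$. For every $k\le n$, at least 99% of the sets of size $k-1$ are regular.*
2. *For every $z\in\mathbb R^N$,*
$$\tfrac12\|z\|-C_0\tau\|z\|_1\le\|Vz\|\le2\|z\|+C_0\tau\|z\|_1.\tag{1}$$
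3. *If $q$ is a distribution on $[N]$ with $\max_jq_j\le1/(4n)$, then the covariance of $v_j$ under $q$ has at most $C_0\log n$ eigenvalues below $1/(32n)$.*

The proof is in Appendix A.1. Whenever we work on $\mathcal K_n$, we assume these properties.

## 3 Sampling Schemes and Optimistic Weights

### 3.1 Sampling Inside and Outside the Set

Fix one round, with loss $f$, points $z_1,\dots,z_M\in\mathcal K$ and a positive probability vector $p$. Let $\mu$ and $\Sigma$ be the mean and covariance of the points under $p$, and put $\zeta=\operatorname{tr}\Sigma\le1$.

Both schemes below have an integer parameter $m\ge1$. Each plays a point $Y$ and estimates $g=\mathbf E\nabla f(X)$ for an auxiliary point $X$. In both, $\|g\|\le3$ and the next lemma applies.

**Lemma 4.** *Suppose $X$ and $Y$ have mean $\mu$, and $\mathbf E\|X-\mu\|^2$ and $\mathbf E\|Y-\mu\|^2$ are at most $\zeta/m$. Then for every $w$,*
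$$\mathbf Ef(Y)-f(w)\le\langle g,\mu-w\rangle-\frac\sigma2\|w-\mu\|^2+\frac{2\beta\zeta}m.\tag{2}$$

*Proof.* Take expectations in $f(w)\ge f(X)+\langle\nabla f(X),w-X\rangle+\frac\sigma2\|w-X\|^2$. Apply Jensen's inequality to the first and last terms on the right. Then use
$$\mathbf E\langle\nabla f(X),X-\mu\rangle=\mathbf E\langle\nabla f(X)-\nabla f(\mu),X-\mu\rangle\le\beta\zeta/m$$
and $\mathbf Ef(Y)\le f(\mu)+\beta\zeta/(2m)$. ∎

**Inside sampling:** Partition $[M]$ into classes. A class $G$ has mass $\pi_G$, conditional mean $\mu_G$ and conditional covariance $\Sigma_G$. Define
$$H(i,j)=\pi_G^{-1}\big(1+(z_i-\mu_G)^\top\Sigma_G^+(z_j-\mu_G)\big)\qquad(i,j\in G),$$
and $H(i,j)=0$ across classes. Draw $I_1,\dots,I_m$ independently from $p$, and set
$$Y=\frac1m\sum_{u=1}^mz_{I_u}\in\mathcal K,\qquad X=Y-\frac{z_{I_1}-\mu}m,\qquad\hat\ell_i=f(Y)\sum_{u=1}^m\big(H(i,I_u)-1\big).$$

**Lemma 5.** *We have $\mathbf E\hat\ell_i^2\le W_i:=mH(i,i)$ and $\langle p,W\rangle\le m\sum_G\min\{|G|,n+1\}$. Put $\epsilon_G=\frac\beta{2m}\max_{j\in G}\|z_j-\mu\|^2$. Then for $i\in G$,*
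$$\mathbf E\hat\ell_i=\ell_i+\alpha_G+\langle y_G,z_i-\mu_G\rangle,\qquad\ell_i:=\langle g,z_i-\mu\rangle-\alpha,\tag{3}$$
*where $0\le\alpha\le1$, $0\le\alpha_G\le\epsilon_G$, $y_G\in\operatorname{range}\Sigma_G$ and $\|y_G\|_{\Sigma_G}\le\epsilon_G$.*

In particular, $|\mathbf E\hat\ell_i-\ell_i|$ is at most the *default bonus*
$$b_i=\epsilon_G\big(1+\|z_i-\mu_G\|_{\Sigma_G^+}\big).$$
Its conditional mean on $G$ is at most $\epsilon_G(1+\sqrt{\operatorname{rank}\Sigma_G})$.

**Outside sampling:** Draw $X\sim\mathcal N(\mu,\Sigma/m)$. Play $Y=X$ if $\|X-\mu\|\le\delta$, and $Y=\mu$ otherwise. Set $\hat\ell_i=mf(Y)(Y-\mu)^\top\Sigma^+(z_i-\mu)$.

**Lemma 6.** *Suppose $m\delta^2\ge C\log(2T)$. Put $\ell_i=\langle g,z_i-\mu\rangle$ and $W_i=Cm\|z_i-\mu\|_{\Sigma^+}^2$. Then $\mathbf E\hat\ell_i^2\le W_i$, $\langle p,W\rangle\le Cmn$, and $|\mathbf E\hat\ell_i-\ell_i|\le b_i:=\sqrt{W_i}/T$.*

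Both lemmas are proved in Appendix A.2. Outside sampling still has mean $\mu\in\mathcal K$, so $\mathbf Ef(Y)\ge f(\mu)$. Leaving the set therefore gains this player information only, and never a smaller expected loss.

### 3.2 Exponential Weights with Biased Estimates

**Algorithm 1** (Optimistic weights)

> **Input:** $\eta\le1/8$. Start from the uniform distribution $p$ on $[M]$.
> **For** $t=1,\dots,T$:
> 1. Compute the variance bounds $W_i$ and the bonuses $b_i$. Set $u_i=\eta W_i+b_i$ and $U=\{i:u_i\le8\}$.
> 2. Sample and play $Y$, and form $\hat\ell$.
> 3. For $i\in U$, clip $\hat\ell_i$ to $[-1/\eta,1/\eta]$ and subtract $u_i$ to obtain $\tilde\ell_i$. For $i\notin U$, set $\tilde\ell_i=-8$.
> 4. Multiply each $p_i$ by $e^{-\eta\tilde\ell_i}$ and normalize.

**Lemma 7.** *Suppose that in each round there are vectors $\ell,e$, determined by the past and the current loss, such that conditionally on the past*
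$$|\ell_i|\le8,\qquad|\mathbf E\hat\ell_i-\ell_i-e_i|\le b_i,\qquad\mathbf E\hat\ell_i^2\le W_i,\qquad\langle p,W\rangle\le\bar W.$$
*Assume $\bar W\ge1$ and $\bar WT\ge\log M$, and take $\eta=\frac18\sqrt{\log M/(\bar WT)}$. Then for every fixed probability vector $a$,*
$$\mathbf E\sum_t\langle p_t-a,\ell_t+e_t\mathbf 1_{U_t}\rangle\le C\sqrt{\bar WT\log M}+2\,\mathbf E\sum_t\langle p_t,b_t\rangle.\tag{4}$$

The proof is in Appendix A.3. The vector $e$ is a part of the bias that will be paid for by strong convexity. It is zero unless specified, and $e\mathbf 1_U$ is its restriction to $U$. When $\bar WT<\log M$, the regret bounds derived from (4) below hold trivially.

## 4 Main Results

Theorems 8, 9 and 10(b) hold on a single event of probability $1-o(1)$ over the choice of $\mathcal K_n$.

**Theorem 8.** *Let $\mathcal K=\mathcal K_n$, $\sigma=\frac14$ and $\beta=\frac12$. For all $T\le n^4$ and $\delta\in[0,\infty]$,*
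$$R_T^\delta=\tilde\Theta\left(\min\Big\{T,\ (nT)^{3/5},\ \frac{\sqrt{nT}}\delta+n^{1/3}T^{2/3}\Big\}\right).$$

Thus a confined player needs about $n^{3/2}$ rounds before her average regret starts to fall, whereas an unconfined player needs about $n$.

**Theorem 9.** *Let $\mathcal K=\mathcal K_n$, and let $\sigma,\beta$ be as in Definition 1. If $\kappa n^{3/2}\le\sigma^2T\le n^4/\kappa^4$, then*
$$R_T^0=\tilde\Theta\big((\kappa\beta)^{1/5}(nT)^{3/5}\big).$$

**Theorem 10.** *Consider the game with $M$ experts.*

*(a) For every convex $\mathcal K\subseteq\mathbb B$, a player with tolerance $0$ can achieve expected regret $O(n^{3/4}\sqrt{\kappa T\log M\log(2T)})$. A player with tolerance $\infty$ can achieve $O(\sqrt{\kappa nT\log M})$.*

*(b) Let $\mathcal K=\mathcal K_n$, $2\le\kappa\le\sqrt n$, $M\ge n^7$ and $T\ge\kappa^3n^{3/2}\log M$. There are $\sigma,\beta$ with $\beta/\sigma=\kappa$ for which every player with tolerance $0$ has worst-case expected regret at least $n^{3/4}\sqrt{\kappa T\log M}/\log^Cn$.*

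### 4.1 Analysis: The Upper Bounds

#### 4.1.1 The Confined Player on $\mathcal K_n$

Run Algorithm 1 on the vertices with inside sampling, and put $\epsilon=2\beta/m$. With a single class, the default bonus would cost about $\epsilon\sqrt n$ per round. We choose a partition that lets strong convexity absorb most of this cost.

Start with $G=[N]$. While $\pi_G>1/n$ and some $j\in G$ has $p_j>\pi_G/(4n)$, move $j$ to a class of its own. Each step multiplies $\pi_G$ by at most $1-1/(4n)$, so there are at most $4n\log n+1$ steps. Hence we may take $\bar W=Cmn\log n$.

Singletons receive the default bonus, which is at most $\epsilon$. If the process ends with $\pi_G\le1/n$, then $G$ also receives the default bonus, and $\langle p,b\rangle\le3\epsilon$.

Otherwise the conditional distribution $q$ on $G$ satisfies $\max_jq_j\le1/(4n)$. By (1), $\|\mu_G\|\le C\tau$. Let $P$ project onto the eigenspaces of $\Sigma_G$ with eigenvalues below $1/(32n)$. By Lemma 3 its rank is at most $C_0\log n$. The vector $y'=y_G-Py_G$ has norm at most $\epsilon\sqrt{32n}$. By (3), the hypothesis of Lemma 7 holds with
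$$e_i=\langle y',v_i\rangle,\qquad b_i=\epsilon\big(C\sqrt{\log n}+\|P(v_i-\mu_G)\|_{\Sigma_G^+}\big)\qquad(i\in G),$$
and $e_i=0$ on the singletons. The rank bound gives $\langle p,b\rangle\le C\epsilon\sqrt{\log n}$.

Write the best point in hindsight as $w=Va$, with $a$ a probability vector. Using the upper and then the lower inequality in (1),
$$|\langle p-a,e\mathbf 1_U\rangle|\le\|y'\|\big(2\|p-a\|+2C_0\tau\big)\le C\epsilon\sqrt n\,\big(\|\mu-w\|+\tau\big).$$
Moreover $C\epsilon\sqrt n\|\mu-w\|-\frac\sigma2\|\mu-w\|^2\le C\epsilon^2n/\sigma$. Combining this with (2) and (4) gives
$$R_T^0\le C\left(\log n\sqrt{mnT}+\frac{\beta T\sqrt{\log n}}m+\frac{\kappa\beta nT}{m^2}\right).\tag{5}$$

#### 4.1.2 The Tolerant Player

Use outside sampling on the vertices. By (2), (4) and Lemma 6,
$$R_T^\delta\le C\sqrt{mnT\log n}+\frac{2\beta T}m\qquad\text{whenever }m\delta^2\ge C\log(2T).\tag{6}$$

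#### 4.1.3 Expert Advice

We prove Theorem 10(a). Add the known number $\frac\sigma2\|z_i-\mu\|^2\le\frac12$ to both $\hat\ell_i$ and $\ell_i$, and replace $W_i$ by $2W_i+1$. Inequality (2) becomes
$$\mathbf Ef(Y)-f(z_i)\le\langle p,\ell\rangle-\ell_i-\frac{\sigma\zeta}2+\frac{2\beta\zeta}m.\tag{7}$$
For $\delta=\infty$, use outside sampling with $m=\lceil4\kappa\rceil$ and apply (4).

For $\delta=0$, use inside sampling. Put the experts with $\|z_i-\mu\|^2\le1/T$ in one class, and divide the others by the dyadic scale of $\|z_i-\mu\|^2$. There are $O(\log(2T))$ classes, so $\bar W=Cmn\log(2T)$. The default bonus satisfies
$$\langle p,b\rangle\le2\sqrt n\sum_G\pi_G\epsilon_G\le\frac{\beta\sqrt n}m\Big(2\zeta+\frac1T\Big).$$
With $m=\lceil12\kappa\sqrt n\rceil$, the term $-\sigma\zeta/2$ in (7) cancels all the other multiples of $\zeta$ in (4) and (7). The claimed bound follows. ∎

### 4.2 Analysis: The Lower Bounds

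#### 4.2.1 The Hard Losses

Fix a sufficiently small absolute constant $c_0>0$, depending on $C_0$. A triple $(k,\gamma,s)$ is *admissible* if $k$ and $\gamma$ are positive integers, $s$ is a positive integer multiple of $24\tau/\sqrt k$, and $\gamma sk\le c_0$. There are at most $n^3$ admissible triples, and each satisfies
$$\gamma\tau\sqrt k\le c_0,\qquad\gamma\tau^2\le c_0s,\qquad k\le n.\tag{8}$$
Put
$$\omega=2^{11}\gamma s,\qquad r=4\sqrt{s/\gamma},\qquad d=2^{10}\gamma/s,\qquad\mathcal K^+=\mathcal K_n+\sqrt{s/\gamma}\,\mathbb B.$$
By (8), $d\tau^2\le2^{10}c_0$. In particular $d\le n$.

For $S\subset[N]$ of size $k-1$ or $k$, define
$$\theta_S=\frac1k\sum_{l\in S}v_l,\qquad c_j^S=s+\frac1k\sum_{l\in S\setminus\{j\}}\langle v_l,v_j\rangle+\omega\mathbf 1\{j\in S\}.$$
Call $S$ *good* if the middle term of $c_j^S$ is at most $s/2$ in absolute value for every $j$. If $S'$ is regular and has size $k-1$, then $S'$ and all sets $S'\cup\{i\}$ are good, by Lemma 3.

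For good $S$, let
$$h_S(x)=\min_{a\in\mathbb R_+^N}\Big\{\frac\gamma2\|x-Va\|^2+\langle c^S,a\rangle\Big\}.\tag{9}$$
For other $S$, let $h_S=0$. The hard functions are
$$F_S(x)=\tfrac12\|x\|^2-\langle\theta_S,x\rangle+h_S(x).$$

The function (9) is the Moreau envelope of the polyhedral convex function $y\mapsto\min\{\langle c^S,a\rangle:a\ge0,\ Va=y\}$. It is therefore convex and $\gamma$-smooth. Also $0\le h_S(x)\le\gamma\|x\|^2/2$. Consequently,
$$\sigma F_S+\xi\in\mathcal F_{\sigma,\beta}\qquad\text{whenever }\gamma\le\kappa-1\text{ and }|\xi|\le\tfrac12.$$
For $|S|=k$, the choice $a=\mathbf 1_S/k$ bounds $h_S(\theta_S)$, and gives
$$F_S(x)-F_S(\theta_S)\ge\tfrac12\|x-\theta_S\|^2-2s-\omega.\tag{10}$$
Every minimizer $a$ in (9) satisfies the optimality conditions
$$\gamma\langle x-Va,v_j\rangle\le c_j^S\quad\text{for all }j,\qquad\text{with equality if }a_j>0.\tag{11}$$

#### 4.2.2 What a Query Reveals

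Near the polytope, the minimizer in (9) is sparse and leaves a short remainder.

**Lemma 11.** *If $S$ is good and $x\in\mathcal K^+$, every minimizer $a$ in (9) has $\|x-Va\|\le r$ and $|\operatorname{supp}a|\le d$.*

*Proof.* Choose a probability vector $p$ with $\|x-Vp\|^2\le s/\gamma$, and put $y=x-Va$. Comparing the objective at $a$ and at $p$ gives
$$\frac\gamma2\|y\|^2+\frac s2\|a\|_1\le2s+\omega\sqrt k\,\|p-a\|.$$
By (1),
$$\|p-a\|\le2\|y\|+2\sqrt{s/\gamma}+2C_0\tau(1+\|a\|_1).$$
For small $c_0$, admissibility gives $\omega\sqrt k\le\frac12\sqrt{\gamma s}$ and $2C_0\tau\omega\sqrt k\le s/2$. The terms in $\|a\|_1$ cancel, leaving
$$\frac\gamma2\|y\|^2\le\frac72s+\sqrt{\gamma s}\,\|y\|.$$
This implies $\|y\|\le r$.

Let $J=\operatorname{supp}a$. Summing (11) over $J$ and using (1),
$$\frac s2|J|\le\gamma r\|V\mathbf 1_J\|\le4\sqrt{\gamma s}\,\big(2\sqrt{|J|}+C_0\tau|J|\big).$$
By (8), $4C_0\tau\sqrt{\gamma s}\le s/4$. Hence $|J|\le2^{10}\gamma/s$. ∎

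The surcharge $\omega$ ensures that adding an unused vertex to $S$ does not cause the minimizer to use it.

**Lemma 12.** *Let $S'$ be regular of size $k-1$, let $i\notin S'$, and put $S=S'\cup\{i\}$. Let $a^0$ and $a^i$ be minimizers for $S'$ and $S$ at the same $x\in\mathcal K^+$. If $a_i^0=0$, then $a_i^i=0$.*

*Proof.* Put $z=a^i-a^0$, so that $z_i\ge0$. We have $c_i^S-c_i^{S'}=\omega$, and $c_j^S-c_j^{S'}=\langle v_i,v_j\rangle/k$ for $j\ne i$. Adding the first-order optimality inequalities of the two problems gives
$$\gamma\|Vz\|^2\le\langle c^{S'}-c^S,z\rangle\le\frac{6\tau}k\|z\|_1.$$
The vector $z$ has at most $2d$ nonzero entries, and $C_0\tau\sqrt d\le1/10$ for small $c_0$. So (1) yields $\|Vz\|\ge\|z\|_1/(4\sqrt d)$. Therefore $\|z\|_1\le96\tau d/(\gamma k)$.

Using (11) for $S'$, and again $z_i\ge0$,
$$\gamma\langle x-Va^i,v_i\rangle\le c_i^{S'}+6\gamma\tau\|z\|_1\le c_i^{S'}+\frac{576\tau^2d}k\le c_i^{S'}+s^2d<c_i^S.$$
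The last step uses $s^2d=\omega/2$. By (11), $a_i^i=0$. ∎

Define
$$\Phi(x,a)=\tfrac12\|x\|^2-\langle\theta_{S'},x\rangle+\frac\gamma2\|x-Va\|^2+\langle c^{S'},a\rangle.$$
Under the conditions of Lemma 12,
$$F_{S'\cup\{i\}}(x)=\min_{a\ge0,\ a_i=0}\Big\{\Phi(x,a)-\frac1k\langle v_i,x-Va\rangle\Big\}.\tag{12}$$
Thus $v_i$ enters only through its inner product with the short remainder. This suggests concentration over $i$. However, the player knows $V$, so the estimate must be uniform in $x$. In addition, each candidate $v_i$ appears in the minimization problems of the others. Sparsity lets us remove this dependence.

**Lemma 13.** *With probability $1-o(1)$ over $V$, the following holds for all admissible triples, all regular $S'$ of size $k-1$, and all $x\in\mathcal K^+$. For $i$ uniform outside $S'$,*
$$\operatorname{Var}_iF_{S'\cup\{i\}}(x)\le\frac{C\tau^2s}{\gamma k^2}.$$

*Proof. Step 1: a union bound.* Fix a $1/N$-net of $2\mathbb B$ with at most $(5N)^n$ points. Consider an admissible triple, any $S'$ of size $k-1$, a net point $x'$, and a set $B\subset[N]\setminus S'$ of size $2n$. Define
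$$\Psi(v)=\inf\Big\{\Phi(x',a)-\frac1k\langle v,x'-Va\rangle:\ a\ge0,\ a|_B=0,\ \|x'-Va\|\le2r\Big\}.$$
This function depends only on the vertices outside $B$. If it is finite at one point, it is finite everywhere and $(2r/k)$-Lipschitz. We only need this case.

Condition on the vertices outside $B$. Call $i\in B$ *deviant* if $\Psi(v_i)$ differs from the median of $\Psi$ on the sphere by more than $\Delta=C\tau r/k$. By Lévy's inequality (Appendix A.1), for large $C$ the indices are deviant independently, each with probability at most $N^{-10}$. So at least $n$ of them are deviant with probability at most $4^nN^{-10n}$.

There are at most $n^3N^n(5N)^nN^{2n}$ choices of the data. With probability $1-o(1)$, every choice with finite $\Psi$ has fewer than $n$ deviant indices. Assume this, along with Lemma 3.

*Step 2: comparison with $F$.* Fix a regular $S'$, a point $x\in\mathcal K^+$ and a nearest net point $x'$. Fix minimizers $a^0$ and $a^i$ at $x$. Let $I=[N]\setminus(S'\cup\operatorname{supp}a^0)$. We claim that
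$$|F_{S'\cup\{i\}}(x)-\Psi(v_i)|\le C/N\qquad\text{if }i\in I\cap B\text{ and }B\cap\operatorname{supp}a^i=\emptyset.\tag{13}$$
Indeed, $a^i$ is feasible for $\Psi$, by Lemma 11 and because $r\ge\tau\ge1/N$. Every vector feasible for $\Psi$ is feasible in (12). For such a vector, moving from $x'$ to $x$ changes the objective by at most $(4+3\gamma r)/N\le C/N$. This proves (13), and shows that $\Psi$ is finite.

*Step 3: choosing $B$.* Order $I$ by the value $F_{S'\cup\{i\}}(x)$. Form $B$ by drawing $n$ indices without replacement from the top $5n^3$, and $n$ from the bottom $5n^3$.

For an ordered pair of distinct draws $(i,j)$, the probability that $j\in\operatorname{supp}a^i$ is at most $n/(5n^3-1)$. There are fewer than $4n^2$ pairs, so some $B$ has no such pair. Also $i\notin\operatorname{supp}a^i$, by Lemma 12. For this $B$, inequality (13) holds for all $i\in B$.

Each half of $B$ contains an index that is not deviant. Hence all values between the top and bottom groups lie in one interval of length $2\Delta+C/N$.

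At most $11n^3$ indices outside $S'$ are excluded. All values are bounded by an absolute constant, since $h_S\le2s+\omega$ on $\mathcal K^+$. The variance is thus at most $C(\Delta^2+n^3/N)$. Finally, (8) gives $\tau^2s/(\gamma k^2)\ge\tau^8\ge n^3/N$. ∎

#### 4.2.3 From Variance to Regret

Let $\xi_1,\xi_2,\dots$ be independent with density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$.

**Lemma 14.** *Fix a deterministic player and a horizon. Let $P$ and $\bar P$ be the laws of her observations under feedback $f(x_t)+\xi_t$ and $\bar f(x_t)+\xi_t$. Then*
$$\operatorname{TV}(P,\bar P)\le0.2+1000\,\mathbf E_{\bar P}\sum_t\big(f(x_t)-\bar f(x_t)\big)^2.$$

The proof is in Appendix A.4.

**Proposition 15.** *On $\mathcal K_n$, the following hold on the events of Lemmas 3 and 13.*

*(a) If $(k,\gamma,s)$ is admissible, $\gamma\le\kappa-1$ and $\delta^2\le s/\gamma$, then*
$$R_T^\delta\ge c\min\Big\{\frac{\sigma T}k,\ \frac{\gamma k}{\sigma s\tau^2}\Big\}.$$

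*(b) If $k$ is a positive integer with $\tau\sqrt k\le c_0$, then for every $\delta$,*
$$R_T^\delta\ge c\min\Big\{\frac{\sigma T}k,\ \frac{k^2}{\sigma\tau^2}\Big\}.$$

*In both cases the adversary's distribution does not depend on the player, and the comparator is an average of $k$ vertices.*

*Proof.* (a) Let $T'=\min\{T,\lfloor c\gamma k^2/(\sigma^2s\tau^2)\rfloor\}$. Draw $S'$ uniformly among the sets of size $k-1$, then $i$ uniformly outside it, and put $S=S'\cup\{i\}$. For $t\le T'$ the loss is $\sigma F_S+\xi_t$. Afterwards it is $\sigma(\frac12\|x\|^2-\langle\theta_S,x\rangle)$, which contributes nonnegative regret against $\theta_S$. This adversary is oblivious, so it suffices to consider deterministic players.

For any $x$, write its projection onto $\mathcal K_n$ as $Vp(x)$, choosing the probability vector $p(x)$ of least norm. Let $D(x)=\{j:p_j(x)>1/(2k)\}$, so that $|D(x)|\le2k$. Projection does not increase the distance to $\theta_S$. Applying (1) to $p(x)-\mathbf 1_S/k$ therefore gives
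$$\|x-\theta_S\|^2\ge\frac{|S\setminus D(x)|}{32k^2}-4C_0^2\tau^2.\tag{14}$$

Condition on a regular $S'$. Apply Lemma 14 over $T'$ rounds with the reference function $\bar f=\sigma\mathbf E_iF_{S'\cup\{i\}}$. By Lemma 13, for small $c$ the total variation distance is at most $0.3$ on average over $i$. Under the reference law, $x_t$ is independent of $i$. Including the irregular sets,
$$\Pr[i\in D(x_t)]\le0.01+0.3+\frac{2k}{N-k}\le\frac12\qquad(t\le T').$$
Given $S$ and the observations, $i$ is uniform in $S$. So $\mathbf E|S\setminus D(x_t)|\ge k/2$, and (14) and (8) give
$$\mathbf E\|x_t-\theta_S\|^2\ge\frac1{100k}.\tag{15}$$
Since $2s+\omega\le2050c_0/k$, inequality (10) shows that the expected regret is at least $\sigma T'/(400k)$.

(b) Use the same adversary with $h_S=0$ and $T'=\min\{T,\lfloor ck^3/(\sigma^2\tau^2)\rfloor\}$. The regret of a round is now $\frac\sigma2\|x_t-\theta_S\|^2$. By (1), $\|\theta_S\|^2\le9/k$.

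Modify the player so that she switches permanently to $0$ when $\sum_t\|x_t\|^2$ is about to exceed $40T'/k$. If this happens by time $T'$, the original player has
$$\sum_{t\le T'}\|x_t-\theta_S\|^2\ge\frac{20T'}k-\frac{9T'}k\ge T'\|\theta_S\|^2.$$
So the modification at most doubles her regret up to time $T'$.

Take $\bar f=\sigma F_{S'}$. Inequality (1) bounds the operator norm of $V$ by $C\tau\sqrt N$, and hence
$$\mathbf E_i\big(F_S(x)-F_{S'}(x)\big)^2=k^{-2}\,\mathbf E_i\langle v_i,x\rangle^2\le C\tau^2\|x\|^2/k^2.$$
For the modified player, the sum in Lemma 14 has mean at most $C\sigma^2\tau^2T'/k^3$. The derivation of (15) now applies unchanged. ∎

### 4.3 Combining the Bounds

**Proof of Theorem 8.** For the upper bound, regret $2T$ is trivial, and this settles $T<n$. For $T\ge n$, use (5) with $m=\lceil(nT)^{1/5}\rceil\le n$. Use (6) with $m=\lceil C\log(2T)/\delta^2+(T/n)^{1/3}\rceil$.

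For the lower bound, put
$$Q=\min\big\{T,\ (nT)^{3/5},\ \max\{\sqrt{nT}/\delta,\ n^{1/3}T^{2/3}\}\big\},\qquad k_*=T/Q.$$
Then $1\le k_*\le n$, and
$$(k_*n)^{3/2}\ge Q,\qquad\max\{k_*n/\delta^2,\ k_*^2n\}\ge Q.$$
Take $k=\lceil k_*/\log^2n\rceil$, so that $\tau\sqrt k=o(1)$ and $T/k\ge Q/2$.

If $k_*^2n\ge Q$, apply Proposition 15(b). Otherwise $k_*n/\delta^2\ge Q$. If also $\delta^2k>c_0/2$, then $k^2n=\tilde\Omega(Q)$ and part (b) applies again.

In the remaining case, let $\gamma=1$, and let $s$ be the least positive multiple of $24\tau/\sqrt k$ that is at least $\delta^2$. This triple is admissible, and
$$\frac k{s\tau^2}=\tilde\Omega\big(\min\{k_*n/\delta^2,\ (k_*n)^{3/2}\}\big)=\tilde\Omega(Q).$$
Apply part (a). ∎

**Proof of Theorem 9.** Define $k_*$ by $\sigma^2T=\kappa n^{3/2}k_*^{5/2}$. The hypothesis says $1\le k_*\le n/\kappa^2$. The claimed rate equals
$$\frac{\sigma T}{k_*}=\frac{\kappa(k_*n)^{3/2}}\sigma.$$
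For the upper bound, use (5) with $m=\lceil\kappa\sqrt{nk_*}\rceil\le n$.

For the lower bound, take $k=\lceil k_*/\log^2n\rceil$, $\gamma=\lceil\kappa/\log n\rceil$ and $s=24\tau/\sqrt k$. Then $\gamma\le\kappa-1$ and $\gamma sk=O(1/\sqrt{\log n})$, so Proposition 15(a) applies. ∎

**Proof of Theorem 10(b).** Divide the game into $J=\lfloor\log M/\log N\rfloor$ epochs, each of length at least $T/(2J)$. Include one expert for each sequence of $J$ vertices, with duplicates to reach $M$ experts. Put
$$\sigma=\tfrac12\sqrt{\kappa n^{3/2}J/T},\qquad\beta=\kappa\sigma\le\tfrac12.$$
In each epoch, run an independent copy of the adversary of Proposition 15(a), with $k=1$, $\gamma=\lceil\kappa/\log n\rceil$ and $s=24\tau$.

Conditionally on the earlier epochs, the expected regret against the current hidden vertex is at least $\sqrt{\kappa n^{3/2}T/J}/\log^Cn$. One expert follows all the hidden vertices. Sum over the epochs and use $J\ge\log M/(14\log n)$. ∎

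## 5 Summary and open questions

For well-conditioned losses, requiring feasible queries can increase the minimax regret by a power of the dimension. On a random polytope, at horizons between $n^{3/2}$ and $n^4$, it changes the rate from $n^{1/3}T^{2/3}$ to $(nT)^{3/5}$. With expert advice it raises the dimension factor from $\sqrt n$ to $n^{3/4}$.

Our upper bound $(nT)^{3/5}$ uses the properties in Lemma 3. We do not know whether it holds on every polytope in the unit ball with polynomially many vertices. It would also be interesting to find the separation on a familiar combinatorial polytope.

## A Proofs

### A.1 Proof of Lemma 3

We use the following standard facts [17, 18].

- For $v$ uniform on the sphere, $\mathbf Ee^{\langle y,v\rangle}\le e^{\|y\|^2/(2n)}$.
- (Lévy) A 1-Lipschitz function of $v$ differs from its median by more than $u$ with probability at most $2e^{-cnu^2}$.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
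- (Gordon) The least singular value of an $n\times4n$ standard Gaussian matrix has mean at least $\sqrt n$.
- (Restricted isometry, [17, Theorem 5.65]) If $n\ge Cu\log(eN/u)$, then with probability at least $1-2e^{-cn}$ we have $\frac12\|z\|\le\|Vz\|\le2\|z\|$ for all $u$-sparse $z$.

*Part 1.* Condition on $v_j$. A sum of at most $k$ inner products $\langle v_l,v_j\rangle$, with distinct $l\ne j$, exceeds $6\tau\sqrt k$ in absolute value with probability at most $2n^{-18}$. A union bound over pairs gives the first claim. A fixed set is irregular with probability at most $2n^{-11}$. Markov's inequality and a union bound over $k$ give the second claim.

*Part 2.* Apply restricted isometry with $u=\lfloor c/\tau^2\rfloor$. Split $z$ into blocks $z_0,z_1,\dots$ of $u$ coordinates, in order of decreasing magnitude. Then $\sum_{l\ge1}\|z_l\|\le\|z\|_1/\sqrt u$. Both sides of (1) follow from the triangle inequality.

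*Part 3.* Write $v_j=g_j/\|g_j\|$ with standard Gaussian $g_j$. With probability $1-o(1)$, all $\|g_j\|^2\le2n$. Let $n_0=\lceil300\log n\rceil$. For a set $G$ of size $4n$, consider
$$\min_P\Big(\sum_{j\in G}\|Pg_j\|^2\Big)^{1/2},$$
where $P$ ranges over the orthogonal projections of rank $n_0$. This is a 1-Lipschitz function of the Gaussian entries, and by Gordon's bound its mean is at least $\sqrt{n_0n}$. It falls below $\frac12\sqrt{n_0n}$ with probability at most $e^{-n_0n/8}$.

There are at most $n^{28n}$ sets $G$. So with probability $1-o(1)$,
$$\frac1{4n}\sum_{j\in G}\|Pv_j\|^2\ge\frac{n_0}{32n}\qquad\text{for all }G\text{ and }P.$$
Every $q$ in the statement is a mixture of uniform distributions on such sets. Hence $\sum_jq_jv_jv_j^\top$ has fewer than $n_0$ eigenvalues below $1/(32n)$. The covariance differs from this matrix by a matrix of rank at most one, so it has at most $n_0$ such eigenvalues. ∎

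### A.2 Proofs of Lemmas 5 and 6

*Lemma 5.* The map $(\Pi\phi)_i=\sum_jp_jH(i,j)\phi_j$ is the orthogonal projection in $L_2(p)$ onto the functions that are affine in $z_j$ on each class. Therefore
$$\sum_jp_jH(i,j)=1,\qquad\sum_jp_jH(i,j)^2=H(i,i),\qquad\sum_ip_iH(i,i)=\operatorname{rank}\Pi.$$
Since $|f(Y)|\le1$ and the draws are independent, the second-moment claims follow.

Let $\phi_j=\mathbf E[f(Y)\mid I_1=j]$. The point $X$ is independent of $I_1$, so convexity and smoothness give
$$m\phi_j=m\mathbf Ef(X)+\langle g,z_j-\mu\rangle+\rho_j,\qquad0\le\rho_j\le\frac\beta{2m}\|z_j-\mu\|^2.$$
By the symmetry of the draws, and because $\Pi$ fixes affine functions,
$$\mathbf E\hat\ell_i=m\big((\Pi\phi)_i-\langle p,\phi\rangle\big)=\langle g,z_i-\mu\rangle-\langle p,\rho\rangle+(\Pi\rho)_i.$$
Put $\alpha=\langle p,\rho\rangle$. On $G$, the function $\Pi\rho$ is the least-squares fit $\alpha_G+\langle y_G,z_i-\mu_G\rangle$ to $\rho$. Here $\alpha_G$ is the conditional mean of $\rho$. The quantity $\|y_G\|_{\Sigma_G}^2$ is at most the conditional variance of $\rho$, which is at most $\epsilon_G^2$. ∎

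*Lemma 6.* Let $\chi_i=m(X-\mu)^\top\Sigma^+(z_i-\mu)$. This is a centered Gaussian variable with variance $m\|z_i-\mu\|_{\Sigma^+}^2$, and
$$\hat\ell_i=f(X)\chi_i\mathbf 1\{\|X-\mu\|\le\delta\}.$$
Since $z_i-\mu\in\operatorname{range}\Sigma$, Gaussian integration by parts gives $\mathbf E[f(X)\chi_i]=\ell_i$. The growth bound on $f$ gives $\mathbf Ef(X)^4\le C$. The second-moment bound follows by Cauchy–Schwarz, and $\sum_ip_i\|z_i-\mu\|_{\Sigma^+}^2\le n$.

As $\operatorname{tr}\Sigma\le1$, Gaussian concentration gives $\Pr[\|X-\mu\|>\delta]\le T^{-4}$. By Hölder's inequality, the truncation changes the mean by at most $C(\mathbf E\chi_i^2)^{1/2}/T$. ∎

### A.3 Proof of Lemma 7

Clipping changes a number $x$ by at most $\eta x^2$. Put $\ell'=\ell+e\mathbf 1_U$. Conditionally on the past,
$$\ell_i'-2u_i\le\mathbf E\tilde\ell_i\le\ell_i'.$$
For $i\in U$ this follows from the hypotheses. For $i\notin U$ it follows from $|\ell_i|\le8<u_i$. Hence
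$$\langle p-a,\ell'\rangle\le\mathbf E\langle p-a,\tilde\ell\rangle+2\eta\bar W+2\langle p,b\rangle.$$

We have $\eta|\tilde\ell_i|\le2$, and $e^{-x}\le1-x+2x^2$ for $x\ge-2$. The usual potential argument for exponential weights gives
$$\sum_t\langle p_t-a,\tilde\ell_t\rangle\le\frac{\log M}\eta+2\eta\sum_t\sum_ip_{t,i}\tilde\ell_{t,i}^2.$$
Finally, $\mathbf E\tilde\ell_i^2\le2W_i+128$. Take expectations and substitute the value of $\eta$. ∎

### A.4 Proof of Lemma 14

Let $\psi$ be the square root of the noise density, extended by zero. It is absolutely continuous, with $\int(\psi')^2=\pi^2$. Hence $\|\psi(\cdot-\Delta)-\psi\|_{L_2}^2\le\pi^2\Delta^2$. Two shifts of the noise that differ by $\Delta$ therefore have Hellinger affinity at least $1-5\Delta^2$.

Put $\Delta_t=f(x_t)-\bar f(x_t)$ and $\lambda=10^{-3}$. Define a law $P'$ that uses $f$ in round $t$ if $\sum_{u\le t}\Delta_u^2\le\lambda$, and $\bar f$ otherwise.

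Along every history, the product of the one-round affinities between $P'$ and $\bar P$ is at least $1-5\lambda$. The affinity of the two laws is the expectation of this product, under the law whose conditional densities are the normalized geometric means. So it is also at least $1-5\lambda$, and
$$\operatorname{TV}(P',\bar P)\le\sqrt{10\lambda}=0.1.$$

The laws $P$ and $P'$ agree outside the event $E=\{\sum_t\Delta_t^2>\lambda\}$. Thus
$$\operatorname{TV}(P,P')\le P'(E)\le\bar P(E)+0.1.$$
Markov's inequality and the triangle inequality complete the proof. ∎
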